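# Absorbing Perception into Distortion: Lossy Compression without the Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

It is widely believed that no reasonable full-reference distortion measure can replace a perception constraint in lossy compression. In this paper, we show that one can, and determine the cost. Take any source without atoms and any squared distance between bounded features, such as the MSE or a deep-feature loss. We construct a stricter distortion measure whose unique Shannon-optimal reconstruction has exactly the source distribution, at every slope of the rate-distortion curve. Judged by the original distortion, these reconstructions lie within $O(\sqrt{n\log n})$ nats of the perfect-perception limit, throughout the range where the rate-distortion cost is at most $n$ nats. We also characterize all symmetric distortion measures that have no tradeoff. The characterization shows that an overhead of order $\sqrt n$ can be necessary, and that a sublinear overhead can be guaranteed for a symmetric per-letter distortion only if it is a squared feature distance. Finally, we give one explicit measure that works exactly for all stationary Markov random fields on a given finite alphabet.

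## 1 Introduction

Perceptual codecs are usually trained with two losses. One compares each output with its input. The other compares the distribution of the outputs with that of natural signals. A long line of work on image quality measures has sought a first loss good enough to make the second unnecessary.

Blau & Michaeli (2019) argued that this search cannot succeed. They proved that perfect perceptual quality raises the rate-distortion curve whenever the mean distortion $\mathbb E[\Delta(X,z)]$ is not constant over natural signals $z$, and they regarded the remaining cases as pathological. Their proof, however, examines only the point of zero rate. It leaves open which measures have no tradeoff, and whether any of them is useful.

Here we settle both questions for symmetric measures. The tradeoff disappears only if signals that can be substituted for one another see the same distribution of distortions to the rest of the source. This condition is very rigid, and for ordinary measures it yields a tradeoff at all but isolated slopes. Our main result is that *every* squared feature distance can nevertheless be modified to satisfy it, at a vanishing cost per pixel. Shannon's unconstrained problem for the modified measure then solves the perfect-perception problem for the original one, up to that cost. No stationarity, ergodicity or smoothness is assumed.

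The cost we obtain is optimal up to a factor $\sqrt{\log n}$, and the restriction to feature distances cannot be dropped. The general construction depends on the source and is not computationally efficient. For Markov fields, an explicit construction from patch statistics needs no knowledge of the source.

## 2 Background

### 2.1 Rate, Distortion and Perception

Let $X\sim p$ take values in a standard Borel space $\mathcal X$, which is also the reconstruction alphabet. Logarithms are natural. The function $R(D,P)$ of Blau & Michaeli (2019) is the infimum of $I(X;\hat X)$ subject to $\mathbb E\Delta(X,\hat X)\le D$ and $d(p,p_{\hat X})\le P$, where $d$ is a divergence. Shannon's function is $R(D,\infty)$.

All the curves $R(\cdot,P)$ lie between $R(\cdot,\infty)$ and $R(\cdot,0)$. These two are convex and do not depend on $d$. We describe them by their Lagrangians at slope $s>0$:

$$
L_\Delta(s,\infty)=\inf\{I(X;\hat X)+s\,\mathbb E\Delta(X,\hat X)\},\qquad
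L_\Delta(s,0)=\inf_{\hat X\sim p}\{I(X;\hat X)+s\,\mathbb E\Delta(X,\hat X)\}.
$$

We call the first minimization *Shannon's problem*. Rates and distortions refer to the whole signal, and are not normalized per pixel.

### 2.2 Distortion Measures

Throughout, a distortion measure is a measurable **symmetric** function $\Delta:\mathcal X^2\to[0,\infty]$ that vanishes on the diagonal. The value $\infty$ forbids a substitution. We call $\Delta$ *Euclidean* if

$$\Delta(x,y)=\|\Psi(x)-\Psi(y)\|^2$$

for a bounded measurable map $\Psi$ into a separable Hilbert space. Examples are the MSE on bounded pixels, the Hamming distance, and deep-feature losses (Johnson et al., 2016).

We use two facts due to Schoenberg (1938). First, the matrix $(e^{-s\|a_i-a_j\|^2})$ is positive semidefinite, and is nonsingular if the vectors $a_i$ are distinct. Second, a finite-valued measure $\delta$ on a finite set is Euclidean if and only if $\sum_{a,b} v_av_b\,\delta(a,b)\le0$ whenever $\sum_a v_a=0$.

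## 3 Distortion Measures without a Tradeoff

**Definition 1.** A measure $\Delta$ is *tradeoff-free* for $p$ if $L_\Delta(s,0)=L_\Delta(s,\infty)<\infty$ for all $s>0$. It is *distribution preserving* if, in addition, every minimizer of Shannon's problem, at every slope, satisfies $\hat X\sim p$.

We begin with a simple case that shows the mechanism.

### 3.1 Bernoulli Source

Let $X$ consist of $N$ i.i.d. biased bits. Under the Hamming distance $\Delta$, the tradeoff is of order $N$ nats (Blau & Michaeli, 2019). Now set $\Delta^*(x,y)=\Delta(x,y)$ if $x$ and $y$ contain equally many ones, and $\Delta^*(x,y)=\infty$ otherwise.

Strings of a given weight are equally likely and, up to a permutation, have identical surroundings. The optimal output distribution for $\Delta^*$ is therefore exactly that of the source, for every bias and every slope. Conveying the weight takes at most $\log(N+1)$ nats, and in fact

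$$L_\Delta(s,0)\le L_{\Delta^*}(s,\infty)\le L_\Delta(s,0)+\log(N+1).$$

Both claims are proved in Supplement E. A general source has no such symmetry, so the needed regularity must be created.

### 3.2 Theoretical Properties

Define the source mass near $x$, and the associated Gibbs channel, by

$$
Z_s(x)=\int e^{-s\Delta(x,y)}p(dy),\qquad \pi_s(dy\,|\,x)=\frac{e^{-s\Delta(x,y)}}{Z_s(x)}\,p(dy).
$$

**Theorem 1.** *Suppose $L_\Delta(s,\infty)<\infty$. Then $L_\Delta(s,0)=L_\Delta(s,\infty)$ if and only if $Z_s>0$ almost everywhere and*

*(a) $Z_s(x)=Z_s(y)$ for $p\times p$-almost every pair with $\Delta(x,y)<\infty$;*

*(b) $\int e^{-s\Delta(x,y)}Z_s(x)^{-1}p(dx)\le1$ for every $y\in\mathcal X$.*

*In that case $\pi_s$ is the unique minimizer with $\hat X\sim p$.*

All proofs appear in the Supplementary Material. Condition (b) is the classical optimality condition. Given (a), it holds automatically for almost every $y$, so it only restricts reconstructions that the source never emits.

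For finite-valued $\Delta$, condition (a) says that $\operatorname{Var}Z_s(X)=0$. This variance is analytic in $s$. Hence the tradeoff is strict at **all but isolated slopes**, unless the entire law of $\Delta(x,X)$ is the same for almost every $x$. The assumption of Blau and Michaeli tests only the mean of this law.

Despite this rigidity, tradeoff-free measures can reproduce the perfect-perception curve of any feature distance. We assume:

**B1** The source has no atoms.

**B2** The distortion $\Delta$ is Euclidean.

A discrete source meets **B1** once we append an independent uniform dither that $\Delta$ ignores. This does not change $L_\Delta$.

**Theorem 2.** *Assume **B1** and **B2**. Let $s_{\max}>0$ and $n\ge3$ satisfy $L_\Delta(s_{\max},0)\le n$. Then there is a distortion measure $\Delta^*\ge\Delta$, vanishing only on the diagonal, such that:*

1. *for every $s>0$, Shannon's problem for $\Delta^*$ has exactly one minimizer, and it satisfies $\hat X\sim p$;*
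2. *for every $s\le s_{\max}$,*
$$L_\Delta(s,0)\le L_{\Delta^*}(s,\infty)\le L_\Delta(s,0)+C\sqrt{n\log n},$$
*where $C$ is an absolute constant.*

Suppose the minimizer at a slope $s\le s_{\max}$ has rate $R$ and original distortion $D=\mathbb E\Delta(X,\hat X)$. Since $\Delta^*\ge\Delta$ and $L_\Delta(s,0)\le R(D,0)+sD$, we get

$$R\le R(D,0)+C\sqrt{n\log n}.$$

For $N$-pixel images with bounded distortion per pixel and bounded slope, $n=O(N)$. The overhead per pixel then tends to zero, uniformly over all sources.

Could a different construction do much better? Say that a tradeoff-free measure $\Delta^*$ has *overhead at most $b$ at slope $s$* if one of its Gibbs channels $\pi_t$ satisfies

$$I(X;\hat X)+s\,\mathbb E\Delta(X,\hat X)\le L_\Delta(s,0)+b.$$

We require neither $t=s$ nor $\Delta^*\ge\Delta$.

**Theorem 3.**

1. *There is $c>0$ with the following property. For all large $n$, some pair $(p,\Delta)$ satisfies **B1**, **B2** and $\sup_sL_\Delta(s,0)\le n$, yet every tradeoff-free measure has overhead above $c\sqrt n$ at some slope.*
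2. *Let $\Delta=\sum_{i\le N}\delta(x_i,y_i)$, where $\delta$ is a measure on a finite alphabet of at least two letters, finite and positive off the diagonal. If $\delta$ is not Euclidean, there are $c>0$, two fixed slopes, and atomless sources for which every tradeoff-free measure has overhead above $cN$ at one of these slopes, for all large $N$.*
3. *For finite-valued tradeoff-free measures, the conclusion of part 2 holds for Euclidean $\delta$ as well.*

Among such per-letter distortions, therefore, perception can always be absorbed at sublinear cost **if and only if** the distortion is Euclidean. Part 3 shows that forbidden substitutions are essential for an exact result. Capping our $\Delta^*$ at a large value $M$ leaves, at each fixed slope, a tradeoff exponentially small in $M$ (Supplement C).

## 4 Explicit Illustration

### 4.1 A Source-Independent Measure

Consider signals on a cube of $N$ sites in $\mathbb Z^d$, with values in a finite alphabet $\mathcal A$, $|\mathcal A|\ge2$. Let $\Delta(x,y)=\sum_i\|\psi(x_i)-\psi(y_i)\|^2$, with $\psi$ injective.

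Pack the cube with a grid of tiles of side

$$\tau=\Big\lfloor\big(\log N/(2\log|\mathcal A|)\big)^{1/d}\Big\rfloor .$$

The *frame* of a tile is its outer layer of width $\lfloor\sqrt\tau\rfloor$. The *label* of a signal lists its values on all frames, its values outside the tiles, and the histogram of its tile patterns. Define

$$
\Delta^*(x,y)=\begin{cases}\Delta(x,y)&\text{if $x$ and $y$ have the same label,}\\ \infty&\text{otherwise.}\end{cases}\tag{1}
$$

A field is *Markov* if there is an $r$ such that the law of any finite set of sites, given all other sites, depends only on those within distance $r$ of the set. This includes Markov chains of every finite order.

**Theorem 4.** *The measure (1) has the following properties.*

1. *For every stationary Markov field, it is distribution preserving for all large $N$.*
2. *For every stationary field, uniformly in $s$, both $L_{\Delta^*}(s,\infty)$ and $L_{\Delta^*}(s,0)$ equal $L_\Delta(s,0)+o(N)$.*

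### 4.2 Encoding by Distortion Alone

Theorem 2 and part 1 of Theorem 4 have an operational form. Share an i.i.d. codebook $Y_1,Y_2,\ldots\sim p$. Send the smallest index $j$ that minimizes $\log j+s\Delta^*(X,Y_j)$, and output $Y_j$. This output has law exactly $p$, and

$$\mathbb E[\log j+s\Delta^*(X,Y_j)]\le L_{\Delta^*}(s,\infty)+\log2\tag{2}$$

(Supplement F). Realism here holds over the randomness of the codebook. A fixed codebook has a discrete output law, and no distortion measure can change that.

### 4.3 Related Work

Blau & Michaeli (2018) asked whether distribution-preserving distortions exist in restoration. They showed that none survives arbitrary perturbations of the source, and we claim no such stability. The operational meaning of $R(D,0)$ was developed by Li et al. (2011), Saldi et al. (2015), Theis & Wagner (2021) and Wagner (2022). Most later work keeps the distortion fixed (see Chen & Khisti, 2026), including the Gaussian extremality theorem of Zou et al. (2026).

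At a *single* slope, one can reverse-engineer a distortion that makes a given channel optimal (Gastpar et al., 2003). Yadav et al. (2026) obtain perfect-perception couplings from a log-likelihood loss and an auxiliary variable, under a complete positivity assumption. Theorem 2 needs one measure to work at all slopes, and this is the source of both the difficulty and the $\sqrt n$ cost.

For i.i.d. sources, Chen et al. (2022) showed that constraining the empirical distribution of the output yields the rate-distortion-perception function. This is the closest precedent for part 2 of Theorem 4. Pooled statistics also underlie the Wasserstein distortion of Qiu et al. (2024).

Several of our tools have earlier origins. Condition (a) is related to uniformly distributed measures (Christensen, 1970). Lemma 1 below is in substance the kernel representation of entropic self-transport of Feydy et al. (2019). The first step of Lemma 2 is a standard device in Ramsey theory. Exchanging blocks of a Markov chain goes back to Diaconis & Freedman (1980). The encoder of Section 4.2 is a variant of that of Li & El Gamal (2018).

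## 5 Conclusion

The rate-distortion-perception tradeoff depends on the choice of distortion measure. It is present at almost every slope for ordinary symmetric measures. Yet any squared feature distance can be tightened so that the tradeoff vanishes exactly, at a square-root cost. It remains open to close the $\sqrt{\log n}$ gap, to characterize asymmetric tradeoff-free measures, and to find efficient constructions beyond Markov sources.

---

# Supplementary Material

Section A proves Theorem 1. Section B gives two lemmas, which Section C uses to prove Theorem 2. Sections D and E prove Theorems 3 and 4, and Section F analyzes the encoder. A *self-coupling* is a joint law with both marginals equal to the source law.

## A Proof of Theorem 1

Write $k=e^{-s\Delta}$ and $Z=Z_s$. For a probability measure $q$, put

$$kq(x)=\int k(x,y)\,q(dy),\qquad G(q)=-\mathbb E\log kq(X).$$

When $G(q)<\infty$, let $\pi^q(dx,dy)=p(dx)q(dy)k(x,y)/kq(x)$. Any joint law $\pi$ of finite cost, with marginals $p$ and $q$, satisfies the Gibbs identity

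$$I(X;\hat X)+s\,\mathbb E\Delta=\mathrm{KL}(\pi\|\pi^q)+G(q).\tag{3}$$

The cost of $\pi^q$ is at most $G(q)$, because its mutual information is at most $\mathrm{KL}(\pi^q\|p\times q)$. Hence

$$L_\Delta(s,\infty)=\inf_qG(q)\le G(p)\le L_\Delta(s,0).$$

**Necessity.** Suppose the two ends are equal. Then $G(p)<\infty$, so $Z>0$ a.e., and $p$ minimizes $G$. The right derivative of $G((1-t)p+t\delta_y)$ at $t=0$ is therefore nonnegative. By monotone convergence, this is (b).

By (3), there are self-couplings whose divergence from $\pi^p$ tends to zero. Pinsker's inequality shows that $\pi^p$ is itself a self-coupling. Since $0\le Z\le1$, we may symmetrize:

$$0=\mathbb E_{\pi^p}[Z(X)-Z(\hat X)]=-\frac12\iint k(x,y)\frac{(Z(x)-Z(y))^2}{Z(x)Z(y)}\,p(dx)p(dy).$$

This gives (a).

**Sufficiency.** If $G(q)<\infty$, Jensen's inequality and (b) give

$$G(p)-G(q)=\mathbb E\log\frac{kq(X)}{Z(X)}\le\log\mathbb E\frac{kq(X)}{Z(X)}\le0.\tag{4}$$

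Thus $G(p)=L_\Delta(s,\infty)$. By (a), $\pi^p$ is symmetric, so it is a self-coupling. By (3), it is the only self-coupling of cost $G(p)$. ∎

**Equality case.** Under (a) and (b), the output law $q$ of any minimizer of Shannon's problem gives equality in (4). Hence

$$kq=Z\quad p\text{-a.e.},\qquad\text{and}\qquad q\{y:\text{(b) is strict at }y\}=0.\tag{5}$$

## B Two Lemmas

The first lemma is where the Euclidean assumption enters.

**Lemma 1.** *Let $\mu$ be a probability with full support on a finite set $V$. Let $\delta$ be Euclidean and $k=e^{-s\delta}$. There is a function $\ell:V\to\mathbb R$ with*

$$\sum_v\mu(v)k(u,v)e^{(\ell(u)+\ell(v))/2}=1\quad\text{for all }u.\tag{6}$$

*Write $F_\nu(s)$ for $L_\delta(s,0)$ with source $\nu$. Any such $\ell$ is nonnegative and satisfies:*

*(i) $\mathbb E_\mu\ell=F_\mu(s)$;*

*(ii) $\sum_{u,v}\nu(u)\nu(v)k(u,v)\ge\big(\sum_u\nu(u)e^{-\ell(u)/2}\big)^2$ for every measure $\nu$ on $V$;*

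*(iii) $F_\nu(s)\le\mathbb E_\nu\ell$ for every probability $\nu$ on $V$.*

*Proof.* The function

$$\ell\mapsto\sum_{u,v}\mu(u)\mu(v)k(u,v)e^{(\ell(u)+\ell(v))/2}-\mathbb E_\mu\ell$$

is coercive because $k(u,u)=1$. Its minimizer satisfies (6).

The terms of the double sum then define a self-coupling $\pi$. Every self-coupling $\pi'$ has cost $\mathrm{KL}(\pi'\|\pi)+\mathbb E_\mu\ell$, which proves (i).

For $\nu_0=\mu e^{\ell/2}$, equation (6) gives $k\nu_0=e^{-\ell/2}$ and $\langle\nu_0,k\nu_0\rangle=1$. Since $k$ is positive semidefinite, (ii) is the Cauchy–Schwarz inequality. Applying it to a point mass gives $\ell\ge0$.

Finally, let $\ell'$ solve (6) for $\nu$, on the support of $\nu$. Applying (ii) to $\nu e^{\ell'/2}$ gives $\mathbb E_\nu e^{(\ell'-\ell)/2}\le1$. Jensen's inequality and (i) yield (iii). ∎

The second lemma makes many graphs exactly regular on one large set. Let $\mu$ be uniform on a finite set $V$. Consider at most $K$ symmetric relations $G_t\subseteq V^2$, with thresholds $\theta_t>0$. Call $t$ *alive* in $U\subseteq V$ if $(\mu\times\mu)(G_t\cap U^2)\ge\theta_t$.

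**Lemma 2.** *Every nonempty $W\subseteq V$ contains nonempty sets $S\subseteq U$, with $\mu(U)\ge(4K)^{-K}\mu(W)$, such that the following holds. For each $t$ alive in $U$, there is a symmetric rational function $g_t:S^2\to[0,1]$, supported on $G_t$, for which $\sum_{v\in S}\mu(v)g_t(u,v)$ is independent of $u\in S$ and at least $\theta_t/4$.*

*Proof.* Start with $U=W$. If some $t$ is alive in $U$ but not in a subset of size at least $|U|/(4K)$, replace $U$ by that subset. An index never revives, so this happens at most $K$ times. In the final $U$,

$$\text{each alive index is alive in every subset of size at least }|U|/(4K).\tag{7}$$

For each alive $t$, choose a rational $r_t\in[\theta_t|V|/4,\ \theta_t|V|/2]$. Start with $S=U$. Suppose that, for some alive $t$, no $[0,1]$-valued matrix supported on $G_t\cap S^2$ has all row and column sums equal to $r_t$. By the max-flow min-cut theorem, there are $A,H\subseteq S$ with

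$$|G_t\cap(A\times(S\setminus H))|<r_t(|A|-|H|).\tag{8}$$

We may take $A$ and $H$ disjoint. Indeed, removing $A\cap H$ from both sets leaves the right side unchanged. It adds to the count only pairs in $(A\setminus H)\times(A\cap H)$, whose transposes it removes.

Note that $|H|<|A|$. Delete $A\cup H$ from $S$, charge $A$ to $t$, and repeat for as long as possible.

Let $A_t$ be the union of the sets charged to $t$. Each pair in $G_t\cap A_t^2$, or its transpose, was counted in (8) when the first of its endpoints was deleted. Hence

$$|G_t\cap A_t^2|<2r_t|V|\le\theta_t|V|^2,$$

and (7) gives $|A_t|<|U|/(4K)$. Fewer than $|U|/2$ points are therefore deleted in total.

The process ends with a nonempty $S$ on which all the required matrices exist. They may be chosen rational, since their constraints are rational. Averaging each with its transpose gives $g_t$. ∎

## C Proof of Theorem 2

Put $\phi(x)=\sqrt{x\log x}$. For $x\ge3$, the function $\phi$ is increasing and concave, and $x/\phi(x)$ is increasing. All constants in $O(\cdot)$ are absolute.

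### Discretization

Let $\eta=1/s_{\max}$. Partition $\mathcal X$ into countably many sets on which $\Psi$ has small diameter. Using **B1**, cut finitely many small *cells* of equal probability from these sets. Let $V$ be the set of cells, and let $\delta(u,v)$ be the distortion between fixed representatives of $u$ and $v$. We can arrange that

- $|\Delta(x,y)-\delta(u,v)|\le\eta$ whenever $x\in u$ and $y\in v$;
- the uncovered remainder has probability $\omega\in(0,\tfrac12]$, with $\omega s_{\max}\sup\Delta\le1$.

Let $\mu$ be uniform on $V$, and let $F=F_\mu$. Given a self-coupling of $p$, map each endpoint to its cell, sending points of the remainder to independent uniform cells. Data processing gives

$$F(s)\le L_\Delta(s,0)+3\qquad(s\le s_{\max}).\tag{9}$$

### Grouping cells by difficulty

The function $F$ is continuous and nondecreasing, with $F(0)=0$. Choose $0=s_0<\dots<s_J=s_{\max}$ with

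$$F(s_j)-F(s_{j-1})\le\phi(n),\qquad J=O(n/\phi(n)).$$

Let $\ell_j$ be given by Lemma 1 at slope $s_j$, with $\ell_0=0$, and set $\lambda_j=\lfloor\ell_j\rfloor$. A *group* is a level set of the vector $\lambda=(\lambda_j)_{j\le J}$. Each $\lambda_j$ is a nonnegative integer of mean at most $n+3$, so

$$H(\lambda)\le J\log(e(n+4))=O(\phi(n)).\tag{10}$$

For a subset $U$ of a group $\Gamma$, define

$$e_j(U)=\sum_{u,v\in U}\mu(u)\mu(v)\,e^{\lambda_j-s_j\delta(u,v)}.$$

Lemma 1(ii) and (6) give

$$\mu(U)^2/e\le e_j(U)\le\mu(U).\tag{11}$$

Since $e^{-\lambda_j}e_j(\Gamma)\ge e^{-\lambda_J}e_J(\Gamma)$, it follows that $\lambda_j\le\lambda_J+1+\log(1/\mu(\Gamma))$. Put $\Lambda=\max(n,\max_j\lambda_j)$. Then (10) gives $\mathbb E_\mu\Lambda=O(n)$, and by concavity

$$\mathbb E_\mu\phi(\Lambda)=O(\phi(n)).\tag{12}$$

### Extracting a regular class

Fix a group $\Gamma$ and set

$$\beta=\phi(\Lambda),\qquad K=\lfloor\Lambda/\beta\rfloor+J+1,\qquad\gamma=(4K)^{-K}.$$

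Then $K=O(\Lambda/\phi(\Lambda))$, so $\log(1/\gamma)=O(\phi(\Lambda))$. For $t\ge0$, let

$$\rho(t)=\max_{0\le j\le J}(\lambda_j-s_jt).$$

This function is convex and nonincreasing. It takes values in $[0,\Lambda]$ and is eventually zero. By (11),

$$\sum_{u,v\in\Gamma}\mu(u)\mu(v)e^{\rho(\delta(u,v))}\le J+1\le K.\tag{13}$$

Given a nonempty $W\subseteq\Gamma$, put $\epsilon=(\gamma\mu(W))^2/(6K)$. For $j\ge1$, define

$$I_j=\{t\ge0:\ \rho(t)+s_jt\le\lambda_j+\log(1/\epsilon)\}.$$

Each $I_j$ is a compact interval or empty. Let $T$ consist of

- the right endpoints of the nonempty $I_j$;
- for each integer $i$ with $1\le i\le\rho(0)/\beta$, the largest $t$ with $\rho(t)\ge i\beta$.

Then $|T|\le K$. If $a\in I_j$, the least $t\in T$ with $t\ge a$ satisfies

$$t\in I_j,\qquad\rho(a)\le\rho(t)+\beta.\tag{14}$$

Apply Lemma 2 to the relations $G_t=\{\delta\le t\}$, $t\in T$, with thresholds $\theta_t=\epsilon e^{-\beta-\rho(t)}$. We obtain $S\subseteq U\subseteq W$, with $\mu(U)\ge\gamma\mu(W)$.

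**Claim.** *For each $j\ge1$, some $t\in T\cap I_j$ is alive in $U$.*

Suppose not. A pair with $\delta\notin I_j$ has $e^{\lambda_j-s_j\delta}<\epsilon e^{\rho(\delta)}$. By (13), such pairs contribute at most $K\epsilon$ to $e_j(U)$.

A pair with $\delta\in I_j$ lies in $G_t$ for the $t$ given by (14), and has $e^{\lambda_j-s_j\delta}\le e^{\rho(t)+\beta}$. Since no such $t$ is alive, these pairs contribute at most $\sum_t\theta_te^{\rho(t)+\beta}\le K\epsilon$.

Thus $e_j(U)\le2K\epsilon\le\mu(U)^2/3$, which contradicts (11). This proves the claim.

Start with $W=\Gamma$, remove the resulting $S$, and repeat until $\Gamma$ is exhausted. Do this in every group. Let $W(u)$ be the set from which the cell $u$ was removed. The $i$-th last cell removed from a group has $|W(u)|\ge i$. Since $m!\ge(m/e)^m$, we get

$$\mathbb E_\mu\log\frac1{\mu(W(u))}\le H(\lambda)+1.\tag{15}$$

### Defining the distortion

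The union of the cells in an extracted set $S$ is a *class*. Set $\Delta^*=\infty$ between different classes.

Fix a class. Choose an integer $Q$ such that all the numbers $Qg_t(u,v)/K$ are integers. For each unordered pair $\{u,v\}\subseteq S$, including $u=v$, choose disjoint sets $E_t(u,v)\subseteq\mathbb Z_Q$ of these sizes, one for each alive $t$. This is possible because $\sum_t g_t\le K$. Let $M_0$ exceed $\sup\Delta$ and all elements of $T$. On $S\times\mathbb Z_Q$, define

$$\delta^*((u,i),(v,i'))=\begin{cases}t&\text{if }i+i'\in E_t(u,v),\\ M_0&\text{if there is no such }t.\end{cases}$$

This matrix is symmetric and dominates $\delta$. All its rows have the same multiset of entries, because each $g_t$ has constant row sums.

Cut the circle $\mathbb T=\mathbb R/\mathbb Z$ into equal arcs indexed by $S\times\mathbb Z_Q$, and write $[z]$ for the index of the arc containing $z$. Any two atomless standard Borel probability spaces admit a measure-preserving Borel isomorphism (Kechris, 1995, Theorem 17.41). We may therefore identify the class, with its conditional law, with the uniform space $\{0,1\}\times\mathbb T$. We do so in such a way that cell $u$ corresponds to the arcs $(u,\cdot)$ on both circles.

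For distinct points $x=(\xi,z)$ and $y=(\xi',z')$, set

$$\Delta^*(x,y)=\eta+\begin{cases}\delta^*([z],[z'])&\text{if }\xi=\xi',\\ M_0+2-\cos2\pi(z-z')&\text{if }\xi\ne\xi',\end{cases}$$

and set $\Delta^*(x,x)=0$. Treat the uncovered remainder as one more class, with a single arc and $\delta^*=M_0=\sup\Delta$.

Then $\Delta^*$ is symmetric, dominates $\Delta$, and vanishes only on the diagonal. Moreover,

$$\text{the law of }\Delta^*(x,X)\text{ is the same for all $x$ in a class.}\tag{16}$$

Let $Z^*_s$ be the function $Z_s$ for $\Delta^*$. It is positive and constant on each class, so conditions (a) and (b) hold at every slope. By Theorem 1 and its proof,

$$L_{\Delta^*}(s,\infty)=L_{\Delta^*}(s,0)=-\mathbb E\log Z_s^*(X).\tag{17}$$

### Uniqueness of the minimizer

Let $q$ be the output law of a minimizer, and let $q_0,q_1$ be its restrictions to the two circles of a class $\mathcal C$. Apart from countably many points, $kq(\xi,z)$ is a step function of $z$ plus the convolution $(\sigma*q_{1-\xi})(z)$. Here $\sigma(z)$ is a positive multiple of $e^{s\cos2\pi z}$.

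By (5), this sum is constant almost everywhere. The convolution is continuous and takes finitely many values almost everywhere, so it is constant. All Fourier coefficients of $\sigma$ are positive, as its power series shows. Hence each $q_\xi$ is uniform, with some total mass $m_\xi$.

Let $\alpha$ and $\alpha'$ be the averages of $k(x,\cdot)$ over the same circle and over the opposite circle. By construction $\alpha>\alpha'$. Equation (5) now reads

$$\alpha m_0+\alpha'm_1=\alpha m_1+\alpha'm_0=(\alpha+\alpha')\,p(\mathcal C)/2.$$

Thus $m_0=m_1=p(\mathcal C)/2$, and so $q=p$. Theorem 1 then gives uniqueness, which proves part 1.

### The overhead

The lower bound in part 2 follows from (17) and $\Delta^*\ge\Delta$.

For the upper bound, let $x$ lie in a cell $u$. Fix $j\ge1$, and take the alive index $t\in I_j$ provided by the claim. The points on the circle of $x$ with $\delta^*=t$ have probability at least

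$$(1-\omega)\cdot\frac12\cdot\frac{\theta_t}{4K}\ge\frac{\theta_t}{16K}.$$

Using $s_j\eta\le1$ and the definitions of $\theta_t$ and $I_j$, we obtain

$$
\begin{aligned}
-\log Z^*_{s_j}(x)&\le\rho(t)+s_jt+\beta+\log\frac{16eK}{\epsilon}\\
&\le\lambda_j+\beta+\log\frac{16eK}{\epsilon^2}\\
&\le\ell_j(u)+4\log\frac1{\mu(W(u))}+O(\phi(\Lambda)).
\end{aligned}
$$

The remainder class contributes at most $\omega\,(\log(2/\omega)+s_{\max}\sup\Delta+1)=O(1)$ to (17). Averaging, and using Lemma 1(i), (10), (12) and (15), gives

$$L_{\Delta^*}(s_j,\infty)\le F(s_j)+O(\phi(n)).$$

For $s\in(s_{j-1},s_j]$, we have $L_{\Delta^*}(s,\infty)\le L_{\Delta^*}(s_j,\infty)$ and $F(s_j)\le F(s)+\phi(n)$. Together with (9), this proves part 2. ∎

**Capping.** Replacing $\Delta^*$ by $\min(\Delta^*,M)$ raises $k$ by at most $e^{-sM}$. The argument in (4) then bounds the resulting gap between the two Lagrangians by $e^{-sM}/\min_xZ_s^*(x)$. The minimum is positive because there are finitely many classes.

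## D Proof of Theorem 3

### A conserved quantity

Let $\Delta^*$ be tradeoff-free, with functions $Z_t$ and Gibbs channels $\pi_t$. The information that $\pi_t$ spends on the signal $x$ is

$$i_t(x)=\mathrm{KL}(\pi_t(\cdot|x)\,\|\,p)=t\,\partial_t\log Z_t(x)-\log Z_t(x).$$

Its mean is the mutual information of $\pi_t$.

Apply Theorem 1(a) at all rational slopes. By continuity, the functions $t\mapsto Z_t(x)$ and $t\mapsto Z_t(y)$ coincide for almost every pair at finite distortion. Hence

$$i_t(X)=i_t(\hat X)\quad\text{almost surely under }\pi_{t'},\ \text{for all }t,t'>0.\tag{18}$$

So even the lowest-rate channel must convey how much information every other channel spends on $X$.

### Efficient channels must adapt their rate

Let $\Omega$ be a finite-valued function of $X$, and let $B$ be a binary one. For each event $E=\{\Omega=\omega,B=a\}$ of positive probability, put

$$r_E=\mathbb E[i_t(X)\mid E],\qquad q_E=\Pr(E\mid\Omega=\omega).$$

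Under $\pi_t$, we have $r_E\ge I(X;\hat X\mid E)$. The mean of $\log(1/q_E)$ is $H(B|\Omega)\le\log2$.

Suppose that, for a function $h$ and numbers $c_E\ge0$ of mean at most $c_0$,

$$I(X;\hat X\mid E)+\tfrac s2\,\mathbb E[\Delta\mid E]\ge h(\omega)-c_E,\qquad L_\Delta(s,0)\le\mathbb Eh(\Omega)+c_0.\tag{19}$$

Then

$$r_E+s\,\mathbb E[\Delta\mid E]\ \ge\ r_E+2\,(h(\omega)-c_E-r_E)_+\ \ge\ h(\omega)+|r_E-h(\omega)|-2c_E.$$

If $\pi_t$ achieves overhead $b$ at slope $s$, averaging over $E$ gives

$$\mathbb E\,|r_E-h(\Omega)|\le b+3c_0.\tag{20}$$

### Part 1

Let $J=\lfloor\sqrt{n/127}\rfloor$, $M=\lceil e^{125J}\rceil$ and $m=\log M$. The source consists of independent uniform variables $\Omega\in\{0,1\}^J$ and $X_1,\dots,X_J\in\{1,\dots,M\}$, together with a dither. Set

$$w_i=(4m+1)^{-2i-\Omega_i},\qquad\Psi=\bigoplus_{i\le J}\sqrt{w_i/2}\;\mathbf e_{X_i},$$

where the $\mathbf e_a$ are standard basis vectors. Sending everything except the dither shows that $L_\Delta(s,0)\le J(m+\log2)\le n$ for all $s$.

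Assume that the overhead is at most $J/4$ at every slope. At slope $s_j=4m(4m+1)^{2j}$, call the first $j-\Omega_j$ coordinates *important*. Each of them has $s_jw_i\ge4m$, while $s_jw_i$ sums to at most $1$ over the others. Put $h(\Omega)=(j-\Omega_j)m$.

Keeping $\Omega$ and the important coordinates, and resampling the rest, gives

$$L_\Delta(s_j,0)\le\mathbb Eh(\Omega)+J\log2+1.$$

Conditioned on $E$, the important coordinates have joint entropy at least $h(\omega)-\log(1/q_E)$. Each error in one of them adds at least $m$ to $s_j\Delta/2$. Fano's inequality, applied coordinatewise, therefore gives (19), with $c_E=J\log2+\log(1/q_E)$ and $c_0=2J$.

Let $\pi_{t_j}$ achieve the assumed overhead at $s_j$, and take

$$B=B_j=\mathbf 1\{i_{t_j}(X)<(j-\tfrac12)m\}.$$

On events with $B_j\ne\Omega_j$, we have $|r_E-h(\omega)|\ge m/2$. By (20),

$$\Pr(B_j\ne\Omega_j)\le12.5\,J/m\le0.1.$$

With $H_b$ the binary entropy, Fano's inequality now gives

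$$H(B_1,\dots,B_J)\ge J(\log2-H_b(0.1))>0.36\,J.$$

By (18), every $\pi_t$ preserves all the $B_j$, so its mutual information exceeds $0.36J$. But for small $s$ we have $L_\Delta(s,0)\le0.1J$. The assumed overhead then requires a channel with information at most $0.35J$, a contradiction.

### Part 2

Write $\delta(\mu,\nu)$ for the mean distortion between independent letters with laws $\mu$ and $\nu$. By Schoenberg's criterion, there are laws $\mu_1,\mu_2$ with

$$\kappa=\tfrac12\delta(\mu_1,\mu_1)+\tfrac12\delta(\mu_2,\mu_2)-\delta(\mu_1,\mu_2)>0.$$

After a small perturbation and relabeling, their entropies satisfy $H_1>H_2$. The source consists of a fair $\Omega\in\{1,2\}$, a word drawn from $\mu_\Omega^N$, and a dither. The distortion sees only the word. Assume overhead at most $cN$ at the two slopes chosen below.

**A large slope.** Take $h(\omega)=NH_\omega$. Lossless transmission gives $L_\Delta(s,0)\le\mathbb Eh(\Omega)+\log2$.

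Given $E$, the entropy of the word is at least $\mathbb E[-\log\mu_\omega^N(X)\mid E]-\log(1/q_E)$. The first term differs from $NH_\omega$ by $O(\sqrt N)$ on average.

Given also $\hat X$, Gibbs' inequality bounds the entropy of the word by $\frac s2\mathbb E[\Delta\mid E]+N\epsilon_s$. Here

$$\epsilon_s=\log(1+|\mathcal A|e^{-s\delta_{\min}/2}),$$

where $\mathcal A$ is the alphabet and $\delta_{\min}$ is the least off-diagonal value of $\delta$. Thus (19) holds with $c_0=N\epsilon_s+O(\sqrt N)$.

For the channel $\pi_t$ that achieves the assumed overhead, let $B=1$ if $i_t(X)>N(H_1+H_2)/2$, and $B=2$ otherwise. Fix $s$ large and then $c$ small. For large $N$, (20) gives

$$\Pr(B\ne\Omega)\le\tfrac14.\tag{21}$$

Let $\hat\Omega$ be the corresponding coordinate of $\hat X$. By (18) and (21), every Gibbs channel has $\Pr(\Omega=\hat\Omega)\ge\frac12$.

**A small slope.** Drawing a fresh word from the opposite component gives

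$$L_\Delta(s,0)\le\log2+sN\delta(\mu_1,\mu_2).$$

Under $p\times p$, conditionally on $(\Omega,\hat\Omega)$, the distortion is a sum of $N$ independent terms in $[0,\delta_{\max}]$. The Donsker–Varadhan inequality and Hoeffding's lemma show that every self-coupling satisfies

$$
\begin{aligned}
I(X;\hat X)+s\,\mathbb E\Delta&\ge sN\,\mathbb E\,\delta(\mu_\Omega,\mu_{\hat\Omega})-Ns^2\delta_{\max}^2/8\\
&=sN\big(\delta(\mu_1,\mu_2)+\kappa\Pr(\Omega=\hat\Omega)\big)-Ns^2\delta_{\max}^2/8 .
\end{aligned}
$$

Take $s=2\kappa/\delta_{\max}^2$. Every Gibbs channel then exceeds $L_\Delta(s,0)$ by at least $s\kappa N/4-\log2$. For small $c$, this is a contradiction.

### Part 3

The derivation of (21) used only $H_1>H_2$. If $\Delta^*$ is finite-valued, Theorem 1(a) makes $i_t$ constant almost everywhere. Then $B$ is constant and $\Pr(B\ne\Omega)=\frac12$, which contradicts (21). ∎

## E Proof of Theorem 4

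Let $\mathcal C(x)$ be the set of signals with the label of $x$. The frames and untiled sites number $o(N)$. There are at most $\sqrt N$ tile patterns, and hence at most $(N+1)^{\sqrt N}$ histograms. So $H(\mathcal C(X))=o(N)$ for every source.

Permutations of tiles with identical frames act transitively on each class and preserve $\Delta$. Consequently

$$z_s(x)=\sum_{y\in\mathcal C(x)}e^{-s\Delta(x,y)}$$

is constant on each class.

**Markov fields.** For large $N$, the frames are wider than the Markov range. Given the frames and untiled sites, the tile interiors are then independent. By stationarity, each is drawn from the same conditional law given its own frame. Thus $p$ is constant on each class.

Conditions (a) and (b) follow, with the integral in (b) equal to zero on classes of probability zero. By (5), the output law $q$ of any minimizer vanishes on those classes and satisfies $kq=kp$ on the others. The matrix $k$ is nonsingular on each class, because $\psi$ is injective. Hence $q=p$, which proves part 1.

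**Stationary fields.** Couple optimally within each class, and apply Lemma 1(i) and (iii) with $\mu=p$. This gives

$$L_\Delta(s,0)\le L_{\Delta^*}(s,0)\le H(\mathcal C)+\mathbb E\,F_{p(\cdot|\mathcal C)}(s)\le H(\mathcal C)+L_\Delta(s,0).\tag{22}$$

For the uniform law on a class, the constant $\ell=\log(|\mathcal C|/z_s)$ solves (6). Lemma 1(iii) therefore also gives

$$F_{p(\cdot|\mathcal C)}(s)\le\log(|\mathcal C|/z_s).$$

On the other hand, any channel of finite cost preserves the class. Gibbs' inequality gives $H(X|\hat X)-s\,\mathbb E\Delta\le\mathbb E\log z_s(X)$, so

$$L_{\Delta^*}(s,\infty)\ge H(X)-\mathbb E\log z_s(X).$$

Combining these bounds,

$$0\le L_{\Delta^*}(s,0)-L_{\Delta^*}(s,\infty)\le H(\mathcal C)+\mathbb E\log|\mathcal C|-H(X).\tag{23}$$

The quantity $\log|\mathcal C|$ is at most the number of tiles times the entropy of the histogram. By concavity and stationarity, its mean is at most $N\,H(X_{\rm tile})/\tau^d$. Both $H(X_{\rm tile})/\tau^d$ and $H(X)/N$ converge to the entropy rate. The right side of (23) is therefore $o(N)$, and it does not depend on $s$. With (22), this proves part 2. ∎

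The Bernoulli example is the same argument with single-site tiles and no frames. There, $p$ is constant on weight classes and $H(\mathcal C)\le\log(N+1)$.

## F Analysis of the Encoder in Section 4.2

Property (16) holds in both settings. The probability that a given codeword beats all the others depends only on its index, its distortion, and the class of $x$. The induced channel therefore has the form

$$f_{\mathcal C}(\Delta^*(x,y))\,p(dy),\qquad f_{\mathcal C}(\infty)=0.$$

Its density is symmetric in $x$ and $y$, so the output has law $p$.

For the cost, let $k=e^{-s\Delta^*}$ and $\zeta=\min_jj/k(x,Y_j)$. Then

$$\Pr(\zeta>a)=\prod_{j\ge1}\big(1-\Pr(a\,k(x,Y_1)\ge j)\big)\le e^{-\mathbb E\lfloor a\,k(x,Y_1)\rfloor}\le e^{1-aZ_s^*(x)}.$$

Hence $\mathbb E\zeta\le2/Z_s^*(x)$. Jensen's inequality gives $\mathbb E\log\zeta\le\log2-\log Z_s^*(x)$. Averaging over $x$ and using $L_{\Delta^*}(s,\infty)=-\mathbb E\log Z_s^*(X)$ proves (2). ∎
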